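# How Many Clients Does It Take to Maximize Global Model Appeal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A client has a reason to stay in a federation when the global model has smaller true loss than the model it could train alone. Cho et al. call the fraction of such clients the *global model appeal* and propose the MaxFL objective to increase it. Neither loss is observable, and it has been unknown how closely the largest possible appeal can be approached. We answer this question for $d$-dimensional Gaussian mean estimation with $M$ arbitrarily heterogeneous clients, when $d$ is at least polylogarithmic in $M$. Up to logarithmic factors, the minimax gap to the best global model is $(\sqrt d/M)^{1/6}$, on both seen and unseen clients. Thus about $\sqrt d/\varepsilon^6$ clients are necessary and sufficient for a gap of $\varepsilon$. More generally, if clients require less than $\lambda$ times their solo loss, the exponent on unseen clients is $\frac12\min\{1,\lambda^2/(1+2\lambda)\}$. The transition at $\lambda=1+\sqrt2$ also determines when objectives of the MaxFL type can work. Below it, every monotone surrogate loses a constant fraction of the clients on some population, even with infinitely many clients and exact optimization.

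## 1 Introduction

In federated learning (FL), a server combines information from many clients into one global model [1]. Participation is often voluntary, and a client can always train on its own data instead. Cho, Jhunjhunwala, Li, Smith and Joshi [2] therefore evaluate a global model by its *appeal* (GM-Appeal), the fraction of clients whose requirements it meets. Their main example of a requirement is a true loss below that of solo training.

Their method, MaxFL, optimizes a sigmoid of the empirical losses. They prove convergence to a stationary point of this surrogate. For appeal itself, they prove a positive lower bound for two clients estimating a scalar mean. Neither result compares the appeal obtained with the appeal available.

This paper asks two questions: (1) How close can a server come to the most appealing model? (2) What kind of objective gets there? We work in the mean estimation model of [2], with many clients and many parameters, and assume nothing about heterogeneity. Our contributions are as follows:

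- We determine the minimax regret for GM-Appeal up to logarithmic factors. For the solo-training requirement it is $(\sqrt d/M)^{1/6}$. In particular, nearly optimal appeal can be reached with far fewer clients than parameters.
- We determine the exponent on unseen clients for every multiplicative requirement $\lambda$. The dependence on $\varepsilon$ of the number of clients is $\varepsilon^{-6}$ when clients want to beat solo training, $\varepsilon^{-16}$ when they want to halve its loss, and $\varepsilon^{-2}$ when $\lambda\ge1+\sqrt2$.
- We give a one-round procedure attaining these rates. The lower bounds apply to all procedures, including those with access to all raw data.
- We show that monotone surrogates, including the MaxFL sigmoid, incur constant regret in high dimension whenever $\lambda<1+\sqrt2$, and that this threshold is sharp for the class of monotone surrogates.

To our knowledge, these are the first minimax bounds for GM-Appeal. They are statistical results, and we do not claim that our procedure is computationally efficient. Section 4 reviews earlier work and the ideas we take from it.

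## 2 Problem Formulation

Client $k\in[M]$ has an unknown mean $\theta_k\in\mathbb R^d$ and true loss $f_k(w)=\|w-\theta_k\|^2$. Every client holds the same number of Gaussian samples, with the same known isotropic covariance. Its solo model is its sample mean $X_k$. After rescaling,
$$X_k=\theta_k+Z_k,\qquad Z_1,\dots,Z_M\ \text{independent }\mathcal N(0,I_d).$$
A linear change of coordinates gives the same model for Gaussian fixed-design regression with a common invertible Gram matrix and prediction loss.

A *procedure* $\widehat w$ is a possibly randomized function of $X_1,\dots,X_M$. Raw samples add nothing, because the residuals have a known law and are independent of the pairs $(\theta_k,Z_k)$.

**Defining Appeal Regret.** Fix $\lambda>0$ and give client $k$ the threshold $\rho_k=\lambda f_k(X_k)=\lambda\|Z_k\|^2$. The requirement studied in [2] is $\lambda=1$. Smaller values model a cost of participation, and larger values model tolerant clients.

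**Definition 1 (Appeal and regret).** The appeal of $w$ to the seen clients, and to unseen clients drawn from a population $G$, are
$$A(w)=\frac1M\sum_{k=1}^M\mathbb I\{\|w-\theta_k\|^2<\lambda\|Z_k\|^2\},\qquad A_G(w)=\mathbb P(\|w-\theta\|^2<\lambda\|Z\|^2),$$
where $\theta\sim G$ and $Z\sim\mathcal N(0,I_d)$ are independent. The minimax regrets are
$$\mathcal R_{\rm seen}=\inf_{\widehat w}\sup_{\theta_1,\dots,\theta_M}\mathbb E\Big[\sup_wA(w)-A(\widehat w)\Big],\qquad
\mathcal R_{\rm unseen}=\inf_{\widehat w}\sup_G\mathbb E\Big[\sup_wA_G(w)-A_G(\widehat w)\Big].$$
In the second expression, the training means are drawn independently from $G$.

The benchmark for seen clients knows every true mean and every realized threshold.

Throughout, $c$ and $C$ denote positive constants that depend only on $\lambda$ and may change between occurrences. We write
$$L=\log(eM),\quad a=\lambda^2,\quad b=1+2\lambda,\quad b_*=\max\{b-a,0\},\quad \alpha=\tfrac12\min\{1,a/b\}.$$

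### 2.1 Why a Monotone Surrogate Is Not Enough

For one client and a fixed $w$, standardize the true and observed squared distances:
$$s=\frac{\|w-\theta\|^2-\lambda d}{\sqrt d},\qquad y=\frac{\|w-X\|^2-(1+\lambda)d}{\sqrt d}.\tag{1}$$
Let $V=(\chi^2_d-d)/\sqrt d$. The client is satisfied with probability
$$\kappa(s)=\mathbb P(\lambda V>s).$$
For large $d$ and bounded $s$, the variables $\lambda V$ and $y-s$ are approximately Gaussian, with variances $2a$ and $2b$. If $a<b$, the observation noise is wider than the transition of $\kappa$ from one to zero. A monotone function of $y$ cannot recover so sharp a transition.

To state this precisely, call $h:[0,\infty)\to[0,1]$ a *monotone score* if it is nonincreasing, tends to zero, and is positive somewhere on $(0,\infty)$. With infinitely many clients, its objective is $S_{h,G}(w)=\mathbb E\,h(\|w-X\|^2)$. In this model, MaxFL with the empirical solo threshold uses one minus a sigmoid of $\|w-X\|^2$ [2, Appendix A]. This is a monotone score for every temperature and constant offset. Define
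$$\mathcal R_{\rm mono}(d)=\inf_h\sup_G\Big[\sup_wA_G(w)-\sup_{w\in\arg\max S_{h,G}}A_G(w)\Big].$$

**Theorem 2.1 (Threshold for monotone surrogates).** If $\lambda<1+\sqrt2$, then $\liminf_{d\to\infty}\mathcal R_{\rm mono}(d)>0$. If $\lambda\ge1+\sqrt2$, then $\mathcal R_{\rm mono}(d)\to0$.

The proof is in Appendix A.

### 2.2 Proposed Objective

**Replacing the sigmoid with a deconvolved score.** Put $z=\mathrm i\tau/\sqrt d$. The characteristic function of $\lambda V$ is $\Phi(\tau)=(1-2\lambda z)^{-d/2}e^{-\lambda dz}$, and Fourier inversion gives
$$\kappa(s)=\frac12+\frac1{2\pi\mathrm i}\,\mathrm{p.v.}\!\int_{\mathbb R}\Phi(\tau)e^{-\mathrm i\tau s}\frac{d\tau}\tau.\tag{2}$$
As shown in Lemma B.1, an unbiased estimate of $\Phi(\tau)e^{-\mathrm i\tau s}$ is
$$U_\tau(y)=(1-2\lambda z)^{-d/2}(1-2z)^{-d/2}\exp\Big(-\frac{z\,((1+\lambda)d+y\sqrt d)}{1-2z}\Big).$$
For an integer $p\ge2$, set
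$$T=\sqrt{p/a},\qquad \psi(\tau)=e^{-(\tau/T)^{2p}},\qquad H=16a(b_*+2a)T^3,$$
and define the real function
$$g_0(y)=\frac12+\frac1{2\pi\mathrm i}\,\mathrm{p.v.}\!\int_{-2T}^{2T}U_\tau(y)\psi(\tau)\frac{d\tau}\tau.\tag{3}$$
Let $g$ equal $g_0$ on $[-H,H]$, one on $(-\infty,-H-1]$, and zero on $[H+1,\infty)$, with linear interpolation in between. Writing $y_k(w)$ for the value of $y$ at client $k$, our objective is
$$\widehat A(w)=\frac1M\sum_{k=1}^Mg(y_k(w)).\tag{4}$$

**Replacing $\mathbb R^d$ with a candidate set.** To control overfitting, we search only near averages of about $\sqrt d$ solo models. Let $q=\lceil\sqrt d\rceil$ and $\Lambda=2\sqrt{1+\lambda}$. For $I=(k_1,\dots,k_q)\in[M]^q$, write $\overline X_I=q^{-1}\sum_jX_{k_j}$. Define
$$\mathcal C=\bigcup_{I\in[M]^q}\{w:\|w-\overline X_I\|\le2\Lambda d^{1/4}\}.\tag{5}$$

## 3 Proposed Solver

**Algorithm 1.**

1. Each client sends its solo model $X_k$ to the server.
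2. The server sets $\varepsilon=(L^2\sqrt d/M)^\alpha$ and $p=\lfloor\log(1/\varepsilon)\rfloor$. If $p<2$, it returns $X_1$.
3. Otherwise, it returns a maximizer of (4) over the compact set (5).

**Origin of the rate.** The score has bias of order $e^{-aT^2}$ and size about $e^{b_*T^2}$. The set $\mathcal C$ contains a nearly optimal model, and its statistical complexity is about $\sqrt d$. Up to logarithms, the regret is therefore at most
$$e^{-aT^2}+e^{b_*T^2}(\sqrt d/M)^{1/2}.$$
Step 2 balances these two terms.

### 3.1 Optimality Properties

We need one condition on the dimension. It allows $M$ to be as large as $\exp(cd^{1/5})$.

**Assumption 3.1.** $d\ge C_0L^5$, for a sufficiently large constant $C_0=C_0(\lambda)$.

**Theorem 3.1 (Minimax regret for GM-Appeal).** Under Assumption 3.1, let $m=\max\{1,M/\sqrt d\}$. For every fixed $\lambda>0$,
$$\frac{c\,m^{-\alpha}}{\log^4(em)}\ \le\ \mathcal R_{\rm unseen}\ \le\ C\,L^{2\alpha}m^{-\alpha}.\tag{6}$$
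If $\lambda\le1$, the upper bound also holds for $\mathcal R_{\rm seen}$, and so does the lower bound when $M\ge C_0L^4\sqrt d$. Algorithm 1 attains the upper bounds.

At $\lambda=1$ we have $\alpha=1/6$. The proof is in Appendix B. The lower bound constructs about $\sqrt d$ pairs of client groups. A good model must favor one group in many of these pairs, and each choice is a separate hard testing problem.

## 4 Related Work

The closest work is [2], which introduced GM-Appeal and the distinction between its seen and unseen versions. Its Theorem A.1 treats $M=2$ and $d=1$. It states that local minima of MaxFL have expected appeal at least $e^{-1/\gamma^2}/16$, where $\gamma^2$ is the variance of a solo model. For one client and $\lambda=1$, the probability of being satisfied is Pitman's closeness criterion [3].

### 4.1 Participation and Incentives

Donahue and Kleinberg [4] study coalition stability through expected errors in mean estimation and regression. Blum et al. [5] and Procaccia et al. [6] study how much data agents choose to contribute. Clinton et al. [7] design individually rational mechanisms for agents estimating a common mean. Han et al. [8] prevent defections given a shared minimizer and exact oracles, and observe that MaxFL lacks a general guarantee of meeting client thresholds. These works do not bound the regret in the number of satisfied clients.

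### 4.2 Deconvolution and Dense Balls

The balance between two Gaussian widths is known from deconvolution. Butucea and Comte [9] and Pensky [10] estimate one fixed linear functional of a univariate mixing density. With Fourier decays $e^{-a\tau^2}$ and $e^{-b\tau^2}$, where $a<b$, the squared risk is $M^{-a/b}$ up to logarithms. Our score and our oscillating perturbations follow their approach. Here the observations are noncentral chi-square variables, and the task is to optimize over a $d$-dimensional family of functionals. The main additional work is to show, in both directions, that the effective sample size is $M/\sqrt d$.

With known means and equal thresholds, maximizing appeal is the densest ball problem. Its computational difficulty is studied in [11], and recent results on learning balls from noiseless samples appear in [12]. Our candidate set draws on coresets for balls [13], Maurey's sampling argument [14], reduced convex hulls [15], and sample compression [16]. A direct VC argument would require order $d$ clients.

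## 5 Concluding Remarks

In high-dimensional mean estimation, a server can approach the largest possible appeal under arbitrary heterogeneity. For the solo-training requirement, this takes about $\sqrt d/\varepsilon^6$ clients, and maximizing a monotone score does not suffice. We have not determined the exact logarithmic factors or the regret on seen clients for $\lambda>1$. Unequal sample sizes, general covariances, and the appeal achievable in polynomial time are also outside our results.

## Appendix A: Monotone Surrogates

### A.1 Standard Facts

Let $Y=\|u+Z\|^2$ and $r=\|u\|^2$. We use the following facts in both appendices.

- **(F1)** For $\Re x<1/2$, we have $\mathbb Ee^{xY}=(1-2x)^{-d/2}e^{rx/(1-2x)}$.
- **(F2)** $Y$ is stochastically increasing in $r$. The ratio of its density to the $\chi_d^2$ density is nondecreasing.
- **(F3)** If $r\le Cd$, then $\mathbb P(|Y-d-r|>x\sqrt d)\le Ce^{-cx}$. Also $\mathbb P(\chi_d^2>2d)\le e^{-d/7}$, and for $d\ge2$ the $\chi_d^2$ density is at most $C/\sqrt d$.
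- **(F4)** If $\xi$ has a radially nonincreasing density, then $\mathbb P(\|\xi-v\|<R)$ is maximized at $v=0$ for every $R$ [17]. The same follows for the expectation of any bounded nonincreasing function of $\|\xi-v\|$.

### A.2 Proof of Theorem 2.1

Note that $a<b$ exactly when $\lambda<1+\sqrt2$. Let $\zeta$ be an independent standard normal variable. By (F1), $y-s$ converges in law to $\sqrt{2b}\,\zeta$ as $d\to\infty$, uniformly for bounded $s$.

**Case 1: $a\ge b$.** Use the monotone score $y\mapsto\mathbb P(\sqrt{2(a-b)}\,\zeta>y)$. Its expectation and $\kappa(s)$ both converge to $\mathbb P(\sqrt{2a}\,\zeta>s)$. Both are monotone in $s$ with values in $[0,1]$, so the convergence is uniform over all $s$. Hence $\sup_{G,w}|S_{h,G}(w)-A_G(w)|\to0$, which proves the claim.

**Case 2: $a<b$.** Let $G_0$ be the point mass at zero. Let $G_\pm$ be uniform on the centered ball of squared radius $\lambda d\pm\sqrt d$. Under $G_\pm$ we have $\|\theta\|^2=\lambda d\pm\sqrt d-O_{\mathbb P}(1)$.

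By (F2) and (F4), both appeal and the surrogate are maximized at zero for each of these populations. Denote the maximal appeals by $A_0=1$ and $A_\pm$, and the maximal surrogate values by $S_0$ and $S_\pm$. Then $0<S_\pm\le S_0$. With $P_x=\mathbb P(|\zeta|<(2x)^{-1/2})$, we have $A_--A_+\to P_a$.

We claim that, uniformly in $h$,
$$S_--S_+\le(P_b+o(1))S_0.\tag{7}$$
By integrating over the level sets of $h$, it suffices to take $h(Y)=\mathbb I\{Y<x\}$. If $x\ge(1+\lambda/2)d$, then $S_0\to1$, and the normal limit gives (7). For smaller $x$, (F2) shows that $S_-/S_0$ is at most its value at $x=(1+\lambda/2)d$, which tends to zero.

Put $\Gamma_0=P_a-P_b>0$. By (7), for all large $d$ and every $h$, some $j\in\{+,-\}$ satisfies $|A_j-S_j/S_0|\ge\Gamma_0/3$. Let $x\in(0,1]$ be the midpoint of $A_j$ and $S_j/S_0$. Mix $G_j$ and a distant point mass in proportions $1:x$.

As the separation grows, the contribution of the cluster farther from $w$ tends to zero uniformly in $w$, for both objectives. Up to the factor $1/(1+x)$, the two clusters offer appeals $A_j$ and $x$, and surrogate values $S_j$ and $xS_0$. These pairs are strictly ordered in opposite ways. For a sufficiently large separation, every surrogate maximizer is therefore nearer to the less appealing cluster. Since $|A_j-x|/(1+x)\ge\Gamma_0/12$, it loses at least $\Gamma_0/13$. ∎

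## Appendix B: Proof of the Minimax Rate

### B.1 Preliminaries

**Lemma B.1 (Accuracy of the score).** Suppose $T$ exceeds a sufficiently large constant and $d\ge T^{10}$. Then $g$ is bounded by $B=CTe^{b_*T^2}$ and is $B$-Lipschitz. For all fixed $w$ and $\theta$,
$$|\mathbb Eg(y)-\kappa(s)|\le Ce^{-aT^2}.$$

*Proof.* Let $\beta=1/(4aT)$ and consider the rectangle $|\Re\tau|\le2T$, $|\Im\tau|\le\beta$. On it, (F1) with $x=-z/(1-2z)$ gives
$$\mathbb EU_\tau(y)=(1-2\lambda z)^{-d/2}e^{-z\|w-\theta\|^2}=\Phi(\tau)e^{-\mathrm i\tau s}.\tag{8}$$
Taylor expansion gives
$$U_\tau(y)=\exp\Big((b-a)\tau^2-\mathrm i\tau y+O\big((|\tau|^3+|\tau|^2|y|)/\sqrt d\big)\Big).$$
Thus, for every real $y$,
$$|U_\tau(y)|\le C\exp\big(b_*(\Re\tau)^2+y\,\Im\tau+C|y|/T^3\big).\tag{9}$$

*The multiplier.* If $|\Re\tau|\le T/2$, then $|\psi(\tau)|\le e$. Otherwise $|\arg\tau^{2p}|\le4p\beta/T=1$, so
$$|\psi(\tau)|\le e^{-x^p/2},\qquad x=(\Re\tau/T)^2.$$
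When $x=1+v/p$ with $v\ge0$, we have $x^p\ge v^2/4$, and therefore
$$b_*T^2x-x^p/2\le b_*T^2+(b_*/a)v-v^2/8\le b_*T^2+C.$$
Hence $e^{b_*(\Re\tau)^2}|\psi(\tau)|\le Ce^{b_*T^2}$ on the rectangle. On its vertical sides, $|\psi|\le\exp(-4^p/2)$.

*Size and decay.* The integrand in (3) has residue one at zero. So $g_0$ equals $(2\pi\mathrm i)^{-1}$ times the integral along the lower boundary of the rectangle from $-2T$ to $2T$. The same integral along the upper boundary gives $g_0-1$.

Use the lower boundary for $y\ge0$ and the upper boundary for $y<0$. Along either, $\int|d\tau|/|\tau|\le CT$ and $|\partial_yU_\tau|\le C|\tau||U_\tau|$. The vertical sides are negligible because $\beta H=O(T^2)$. By (9),
$$|g_0(y)-\mathbb I\{y<0\}|+|g_0'(y)|\le Be^{-\beta|y|}\qquad(|y|\le H).$$
The same contours give $|g_0(y)|\le Be^{2\beta|y|}$ for all $y$. After enlarging the constant in $B$, this proves the size and Lipschitz bounds for $g$. Since $\beta H/4=(b_*+2a)T^2$, it also gives
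$$|g(y)-\mathbb I\{y<0\}|\le Ce^{-aT^2}\qquad(|y|\ge H/4).\tag{10}$$

*Bias when $|s|\le H/2$.* For real $\tau$, $|\Phi(\tau)|=(1+4a\tau^2/d)^{-d/4}$. This is at most $Ce^{-a\tau^2}$ for $|\tau|\le2T$. For $|\tau|>2T$, splitting the exponent in half bounds it by $Ce^{-2aT^2}/(1+a\tau^2/2)$. Using (2), (8) and $1-\psi(\tau)\le(\tau/T)^{2p}$,
$$|\mathbb Eg_0(y)-\kappa(s)|\le C\int_0^\infty e^{-a\tau^2}(\tau/T)^{2p}\frac{d\tau}\tau+Ce^{-2p}
\le C\frac{(p-1)!}{p^p}+Ce^{-2p}\le Ce^{-p}.$$
The functions $g$ and $g_0$ differ only if $|y-s|>H/2$. By (F3),
$$\mathbb E|g(y)-g_0(y)|\le2Be^{\beta H}\,\mathbb E\big[e^{2\beta|y-s|}\mathbb I\{|y-s|>H/2\}\big]\le e^{CT^2-cT^3}\le e^{-p}.$$

*Bias when $|s|>H/2$.* If $s>H/2$, then (F2) and (F3) bound both $\kappa(s)$ and $\mathbb P(y<H/4)$ by $Ce^{-cH}$. By (10), the bias is at most $Ce^{-aT^2}+CBe^{-cH}\le Ce^{-aT^2}$. If $s<-H/2$, apply the same argument to $1-g$ and $1-\kappa$. ∎

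For the next three lemmas, impose Assumption 3.1 and suppose that
$$\eta:=(L\sqrt d/M)^{1/2}\le1.$$
The means may be deterministic or independent random vectors. Write $\overline A(w)=\mathbb EA(w)$ for fixed $w$. For i.i.d. means, $\overline A=A_G$.

Let $\mathcal E$ be the event that $\|Z_k\|^2\le2d$ for every $k$, and that $\|\sum_{k\in S}Z_k\|^2\le2dq$ for every $q$-element set $S$. By (F3) and Assumption 3.1,
$$\mathbb P(\mathcal E^c)\le(M+M^q)e^{-d/7}\le C/M.$$

We use Maurey's argument in the following form. A convex combination of points in a ball of radius $R$ is within $R/\sqrt q$ of an average of $q$ of those points, with repetitions allowed. Indeed, $q$ independent draws according to the weights give expected squared error at most $R^2/q$.

**Lemma B.2 (Localization).** On $\mathcal E$, for every $w$ there is $w'\in\mathcal C$ such that $\|w'-\theta_k\|\le\|w-\theta_k\|$ for all but at most $q$ members of
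$$S(w)=\{k:\|w-\theta_k\|^2\le2\lambda d\}.$$

*Proof.* We may assume $|S(w)|>q$. Let $w'$ be the Euclidean projection of $w$ onto
$$K=\Big\{\sum_{k\in S(w)}\pi_k\theta_k:\ \sum_k\pi_k=1,\ 0\le\pi_k\le1/q\Big\}.$$
Fewer than $q$ members of $S(w)$ satisfy $\langle w-w',\theta_k-w'\rangle>0$. Otherwise, the average of $q$ such means would lie in $K$ and contradict the projection inequality. Every other member is at least as close to $w'$ as to $w$.

Write $w'=\sum_k\pi_k\theta_k$ with admissible weights. The extreme admissible weight vectors are uniform on $q$-element sets. On $\mathcal E$, convexity therefore gives
$$\Big\|w'-\sum_k\pi_kX_k\Big\|\le\sqrt{2d/q}\le\Lambda d^{1/4}.$$
For $k\in S(w)$ we have $\|X_k-w\|\le\Lambda\sqrt d$. Maurey's argument places $\sum_k\pi_kX_k$ within $\Lambda d^{1/4}$ of some $\overline X_I$. Hence $w'\in\mathcal C$. ∎

**Lemma B.3 (Uniform deviation).** Let $x_k$ be either $X_k$ or $\theta_k$. Let $\phi_k$ be a function determined by $(\theta_k,Z_k)$ that is bounded by $B$, is $B/\sqrt d$-Lipschitz, and vanishes on $[\Lambda^2d,\infty)$. Put $\Psi(w)=M^{-1}\sum_k\phi_k(\|w-x_k\|^2)$, and let $\overline\Psi(w)$ be its mean for fixed $w$. Then
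$$\mathbb E\sup_{\mathcal C}|\Psi-\overline\Psi|\le CB\eta.$$

*Proof.* Fix $I$ and condition on the clients appearing in $I$. This fixes $w_0=\overline X_I$. These clients contribute at most $2Bq/M$ to the deviation. Let $\Xi_I$ be the supremum of the absolute deviation due to the other clients, over $w=w_0+v$ with $\|v\|\le R:=2\Lambda d^{1/4}$.

Symmetrize with independent signs $\sigma_k$ and condition on the data. Clients with $\|x_k-w_0\|>\Lambda\sqrt d+R$ contribute zero throughout the ball. For the remaining clients, use
$$\|w_0+v-x_k\|^2-\|w_0-x_k\|^2=\|v\|^2+2\langle v,w_0-x_k\rangle.$$
For sums over these clients, $\mathbb E_\sigma|\sum\sigma_k|\le\sqrt M$ and $\mathbb E_\sigma\|\sum\sigma_k(w_0-x_k)\|\le C\sqrt{Md}$. Separating the value at $v=0$ and applying the Rademacher contraction inequality, the conditional mean of $\Xi_I$ is at most
$$\frac{CB}{\sqrt M}+\frac{CB}{\sqrt d}\cdot\frac{R^2+R\sqrt d}{\sqrt M}\le\frac{CBd^{1/4}}{\sqrt M}.$$
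By the bounded differences inequality, $\Xi_I$ exceeds this bound by $x$ with probability at most $e^{-Mx^2/(2B^2)}$. This also holds unconditionally. A union bound over the $M^q$ choices of $I$, followed by integration, gives
$$\mathbb E\sup_{\mathcal C}|\Psi-\overline\Psi|\le CB\Big(\frac qM+\frac{d^{1/4}}{\sqrt M}+\sqrt{\frac{qL}M}\Big)\le CB\eta.\qquad∎$$

**Lemma B.4 (Realized appeal).** Let $h=\sqrt\eta$. Define $A^+$ like $A$, with every threshold increased by $h\sqrt d$. Then
$$\mathbb E\sup_{\mathcal C}\big(|A-\overline A|+|A^+-\overline A|\big)\le Ch.$$

*Proof.* Put $\rho_k'=\min\{\rho_k,2\lambda d\}$. Let $\phi_k^-$ decrease linearly from one to zero on $[\rho'_k-h\sqrt d,\rho'_k]$. Let $\phi_k^+$ do so on $[\rho'_k+h\sqrt d,\rho'_k+2h\sqrt d]$. Both are constant on either side of these intervals.

With $x_k=\theta_k$, the corresponding averages satisfy $\Psi^-\le A\le A^+\le\Psi^+$ on $\mathcal E$. By (F3), their means differ from $\overline A$ by at most $Ch+e^{-d/7}$. Lemma B.3 with $B=1/h$ bounds their expected uniform deviations by $C\eta/h=Ch$. ∎

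### B.2 Proof of Theorem 3.1: Upper Bounds

We may assume that $\varepsilon=(L\eta^2)^\alpha$ is below a small constant, since regret is at most one. Then $T$ is large and $T^2\le L/a$, so Assumption 3.1 gives $d\ge T^{10}$. Moreover,
$$\sqrt L\,\eta=\varepsilon^{1/(2\alpha)}=\varepsilon^{1+b_*/a},$$
and in particular $\eta\le\varepsilon$.

As a function of $\|w-X_k\|^2$, the score vanishes beyond $(1+\lambda)d+(H+1)\sqrt d\le\Lambda^2d$. Lemmas B.1 and B.3 give
$$\mathbb E\sup_{\mathcal C}|\widehat A-\overline A|\le Ce^{-aT^2}+CTe^{b_*T^2}\eta\le C\varepsilon.\tag{11}$$

**Unseen clients.** Let $\phi(r)=\mathbb P(r<\lambda\chi_d^2\le2\lambda d)$ and $\Psi(w)=M^{-1}\sum_k\phi(\|w-\theta_k\|^2)$. The function $\phi$ is nonincreasing, is $C/\sqrt d$-Lipschitz, and vanishes beyond $2\lambda d$. Also $0\le A_G-\overline\Psi\le e^{-d/7}$. For every fixed $w$, Lemmas B.2 and B.3 give
$$A_G(w)\le\mathbb E\Psi(w)+e^{-d/7}\le\mathbb E\sup_{\mathcal C}\Psi+\frac{Cq}M\le\mathbb E\sup_{\mathcal C}A_G+C\eta.$$
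By (11), the last expression is at most $\mathbb EA_G(\widehat w)+C\varepsilon$.

**Seen clients.** On $\mathcal E$, every client satisfied by $w$ belongs to $S(w)$. Lemma B.2 gives $\sup_wA(w)\le\sup_{\mathcal C}A+q/M$. By Lemma B.4 and (11), the regret is at most
$$\frac{Cq}M+2\,\mathbb E\sup_{\mathcal C}|A-\widehat A|\le C(\sqrt\eta+\varepsilon).$$
For $\lambda\le1$ we have $\alpha\le1/6$, so $\sqrt\eta\le\varepsilon^{1/(4\alpha)}\le\varepsilon$. ∎

### B.3 Proof of Theorem 3.1: Lower Bound for Unseen Clients

Let $\ell=\log(em)\le L$. For a large constant $C_1$, choose
$$(T^2,\varepsilon_0)=\begin{cases}\big(C_1+\frac1{2b}\log(m\ell^3),\ 1\big)&\text{if }a<b,\\[2pt] \big(C_1,\ m^{-1/2}\big)&\text{if }a\ge b.\end{cases}\tag{12}$$
Then $T^2\le(C_1+2)\ell$. Choosing $C_0$ after $C_1$ ensures $d\ge T^{10}$. Until the final line of the proof, $c$ and $C$ do not depend on $C_1$. The notation $o(1)$ refers to $T\to\infty$, uniformly in $d\ge T^{10}$. Set
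$$W=T^3,\quad n=\lfloor\sqrt d/T^5\rfloor,\quad d'=d-n,\quad D^2=5Wn\sqrt d,\quad r_0=\lambda d-D^2.$$
Note that $n\ge1$ and $D^2\le5d/T^2$.

**Step 1: A population that forces many choices.** Let $\mu$ be the probability density proportional to $e^{-|s-5W|/W}$ on $s>-r_0/\sqrt d$. For an absolute constant $c_2>0$, we have $\mu\ge2c_2/W$ on $[-200W,200W]$.

A client draws a uniform label $(i,j)\in[n]\times\{\pm1\}$ and a value $s\sim\mu$. Its mean is
$$\theta=(jDe_i,\ \xi)\in\mathbb R^n\times\mathbb R^{d'},$$
where $\xi$ has a uniform direction and $\|\xi\|^2=r_0+s\sqrt d$. For $t\in\mathbb R^n$, define
$$w(t)=\Big(\frac{W\sqrt d}{2D}\,t,\ 0\Big),\qquad\gamma(t)=\frac{\|t\|^2}{20n}.$$
Expanding the square gives
$$\frac{\|w(t)-\theta\|^2-\lambda d}{\sqrt d}=s+W(\gamma(t)-jt_i).\tag{13}$$
With $\varphi(x)=\int\kappa(s+Wx)\mu(s)\,ds$, the appeal of $w(t)$ is
$$J(t)=\frac1{2n}\sum_{i=1}^n\big[\varphi(\gamma(t)-t_i)+\varphi(\gamma(t)+t_i)\big].$$
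This function is continuous, vanishes at infinity, and is invariant under sign changes of the coordinates. Let $t^*$ be a maximizer with nonnegative coordinates, and put $\gamma^*=\gamma(t^*)$.

The function $\varphi$ is nonincreasing, with $\varphi(-5)=\frac12+o(1)$ and $\varphi(-2)=\frac12e^{-3}+o(1)$. Taking every $t_i=10$ shows that $J(t^*)\ge0.24$.

Let $f$ be the fraction of indices with $t_i^*>\gamma^*+2$. Then $J(t^*)\le f/2+0.04$, so $f\ge0.4$. It follows that $20\gamma^*=\|t^*\|^2/n\ge0.4(\gamma^*)^2$. Hence $\gamma^*\le50$ and $\|t^*\|^2/n\le1000$, so at most $0.1n$ coordinates exceed $100$. Therefore
$$\mathcal I=\{i:\gamma^*+2<t_i^*\le100\}$$
has at least $0.3n$ elements. For $i\in\mathcal I$, put $x_i=W(t_i^*-\gamma^*)\in[2W,100W]$.

**Step 2: A perturbation that changes appeal.** Define
$$\nu(s)=-\frac{c_2}W\big(e^{-s^2/(2T^2)}-e^{-T^4/2}\big)_+\sin(Ts),\qquad\Delta(x)=\int\kappa(s+x)\nu(s)\,ds.$$
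The function $\nu$ is odd, supported on $[-W,W]$, and $CT/W$-Lipschitz. Let $\nu^\circ(s)=-(c_2/W)e^{-s^2/(2T^2)}\sin(Ts)$. Then
$$|\nu(s)-\nu^\circ(s)|\le(c_2/W)\,e^{-T^4/3}e^{-s^2/(6T^2)}.\tag{14}$$
With the convention $\widehat\nu(\tau)=\int e^{\mathrm i\tau s}\nu(s)\,ds$,
$$\widehat{\nu^\circ}(\tau)=-\mathrm i\,b_0Q(\tau),\qquad b_0=\frac{c_2\sqrt{\pi/2}}{T^2},\qquad Q(\tau)=e^{-T^2(\tau-T)^2/2}-e^{-T^2(\tau+T)^2/2}.$$
By (2) and (14), uniformly in $x$,
$$\Delta(x)=\frac{b_0}{2\pi}\int\Phi(\tau)e^{-\mathrm i\tau x}\frac{Q(\tau)}\tau\,d\tau+O(e^{-T^4/3}).$$
Here $Q(\tau)/\tau\ge0$. Define
$$\delta=\frac{b_0}{2\pi}\int e^{-a\tau^2}\frac{Q(\tau)}\tau\,d\tau\ \ge\ cT^{-4}e^{-aT^2},\tag{15}$$
where the inequality follows by integrating over $|\tau-T|\le1/T$.

For $|\tau|\le2T$ we have $\Phi(\tau)=e^{-a\tau^2}(1+O(T^{-2}))$. The remaining frequencies contribute $O(e^{-T^4/3})$. Thus $\Delta(0)=(1+o(1))\delta$ and $\|\Delta\|_\infty\le(1+o(1))\delta$. For $x\ge4W$, we also have $|\Delta(x)|\le C\kappa(3W)\le Ce^{-cW}=o(\delta)$. For large $C_1$, we conclude that
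$$\|\Delta\|_\infty\le2\delta,\qquad\Delta(0)-\Delta(x)\ge0.9\,\delta\quad(x\ge4W).\tag{16}$$

**Step 3: The family of populations.** Let $\nu_i=\nu(\cdot-x_i)$ for $i\in\mathcal I$, and $\nu_i=0$ otherwise. For $\omega\in\{\pm1\}^n$, define $G_\omega$ as in Step 1, except that label $(i,j)$ draws $s$ from
$$\mu_{ij}=\mu+j\omega_i\varepsilon_0\nu_i.$$
This is a probability density because $|\nu_i|\le\mu/2$ and $\int\nu_i=0$.

Given the label, the density of $\xi$ at squared radius $r=r_0+s\sqrt d$ is proportional to $r^{1-d'/2}\mu_{ij}(s)$. For $r\le2\lambda d$, its logarithmic derivative in $r$ is almost everywhere at most
$$\frac{CT}{\sqrt d}-\frac{d'/2-1}{2\lambda d}<0.$$
For larger $r$, the perturbation vanishes and $\mu$ is decreasing. The density is therefore radially nonincreasing. By (F4), setting the last $d'$ coordinates of a model to zero cannot reduce its appeal under any $G_\omega$. We may thus assume that the procedure returns $w(\widehat t\,)$ for some $\widehat t$.

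By (13),
$$A_{G_\omega}(w(t))=J(t)+\frac{\varepsilon_0}{2n}\sum_{i\in\mathcal I}\omega_i\Delta_i(t),\tag{17}$$
where
$$\Delta_i(t)=\Delta\big(x_i+W(\gamma(t)-t_i)\big)-\Delta\big(x_i+W(\gamma(t)+t_i)\big).$$
If $t_i=\omega_it_i^*$ for all $i$, then $\omega_i\Delta_i(t)=\Delta(0)-\Delta(2Wt_i^*)$ for $i\in\mathcal I$. By (16),
$$\sup_wA_{G_\omega}(w)\ge J(t^*)+\frac{\varepsilon_0|\mathcal I|}{2n}\cdot0.9\,\delta.\tag{18}$$

**Step 4: The signs cannot be learned.** Reveal the labels to the server. Given a label, the first $n$ coordinates of $X$ carry no information about $\omega$. The remaining block $\xi+Z'$ is rotationally invariant. A sufficient statistic is therefore the label together with
$$y=(\|\xi+Z'\|^2-d'-r_0)/\sqrt d.$$
Let $P(y\mid s)$ be its conditional density, and for $i\in\mathcal I$ put
$$P_0(y)=\int P(y\mid s)\mu(s)\,ds,\qquad P_i(y)=\int P(y\mid s)\nu_i(s)\,ds.$$
Then $|P_i|\le P_0/2$. We will show that
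$$\int P_i^2/P_0\le Ce^{-2bT^2}.\tag{19}$$

By (F1), $\mathbb E[e^{\mathrm i\tau y}\mid s]=\Gamma(\tau)e^{\mathrm i\widetilde\tau s}$, where
$$\widetilde\tau=\frac\tau{1-2z},\qquad\Gamma(\tau)=(1-2z)^{-d'/2}\exp\Big(-d'z+\frac{2r_0z^2}{1-2z}\Big).$$
Since $(d'+2r_0)/d=b-O(T^{-2})$, for $|\tau|\le2bT$ we have
$$\Gamma(\tau)=e^{-b\tau^2+O(\tau^2/T^2)},\qquad|\widetilde\tau-\tau|\le2\tau^2/\sqrt d\le C/W.\tag{20}$$
For all real $\tau$ and all admissible $s$,
$$|\mathbb E[e^{\mathrm i\tau y}\mid s]|\le(1+4\tau^2/d)^{-d'/4}\le(1+\tau^2/2)^{-1}.\tag{21}$$

First we bound $P_0$ from below. By (20), for each fixed $\tau$ the characteristic function of $y-s$ converges to $e^{-b\tau^2}$, uniformly in $|s|\le200W$. By (21), dominated convergence and Fourier inversion, its density converges uniformly to the $\mathcal N(0,2b)$ density. Integrating over $|s-y|\le1$ gives
$$P_0(y)\ge c/W\qquad(|y|\le150W).\tag{22}$$

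Next we bound $\widehat P_i(\tau)=\Gamma(\tau)e^{\mathrm i\widetilde\tau x_i}\widehat\nu(\widetilde\tau)$. Suppose $|\tau|\le2bT$. Then $|e^{\mathrm i\widetilde\tau x_i}|\le C$, and replacing $\tau$ by $\widetilde\tau$ changes each exponent in $Q$ by $O(T^3/W)=O(1)$. By (14) and (20),
$$|\widehat P_i(\tau)|\le CT^{-2}e^{-b\tau^2-T^2(|\tau|-T)^2/2}+Ce^{-T^4/3}\le CT^{-2}e^{-bT^2}.$$
For the last inequality, put $v=T-|\tau|$. The first exponent is at most $-bT^2+2bTv-T^2v^2/2\le-bT^2+2b^2$.

For $|\tau|>2bT$, splitting the exponent in (21) in half gives
$$|\widehat P_i(\tau)|\le Ce^{-2b^2T^2}/(1+\tau^2/4).$$
Since $b>1$, Plancherel's identity yields $\int P_i^2\le CT^{-3}e^{-2bT^2}$. Finally, $\nu_i$ is supported in $[W,101W]$, so (F3) gives $\int_{|y|>150W}|P_i|\le Ce^{-cW}$. Together with (22) and $|P_i|\le P_0/2$, this gives
$$\int P_i^2/P_0\le CWT^{-3}e^{-2bT^2}+Ce^{-cW},$$
which proves (19).

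Changing $\omega_i$ affects only labels of total probability $1/n$. The Kullback–Leibler divergence between the two resulting $M$-client experiments is therefore at most
$$\frac{8M\varepsilon_0^2}n\int\frac{P_i^2}{P_0}\le Cm\varepsilon_0^2T^5e^{-2bT^2}\le C(C_1+2)^{5/2}e^{-2bC_1},$$
by (12). For large $C_1$, Pinsker's inequality bounds their total variation distance by $1/10$.

**Step 5: Conclusion.** As in Assouad's method, draw $\omega$ uniformly. Since $|\Delta_i|\le4\delta$, conditioning on the other signs and applying Step 4 gives
$$\mathbb E[\omega_i\Delta_i(\widehat t\,)]\le0.4\,\delta.$$
Also $J(\widehat t\,)\le J(t^*)$. By (17) and (18), the average regret is at least
$$\frac{\varepsilon_0|\mathcal I|}{2n}\cdot0.5\,\delta\ \ge\ c\,\varepsilon_0T^{-4}e^{-aT^2}.$$
With $C_1$ now fixed, this is at least $c\,m^{-\alpha}\ell^{-4}$ in both cases of (12). ∎

### B.4 Proof of Theorem 3.1: Lower Bound for Seen Clients

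A procedure could fit the seen clients without generalizing. The next lemma converts its output into a model that does generalize.

**Lemma B.5 (From seen to unseen clients).** Under Assumption 3.1, if $\eta\le1$, then
$$\mathcal R_{\rm unseen}\le\mathcal R_{\rm seen}+C\sqrt\eta.$$

*Proof.* Let $h=\sqrt\eta$, and let the means be i.i.d. from any $G$. We construct a map $\Pi$, depending only on $X_1,\dots,X_M$, such that
$$\mathbb E\sup_w\big[A(w)-A_G(\Pi(w))\big]\le Ch.\tag{23}$$
This suffices. Indeed, if $\widehat w$ has worst-case seen regret $R$, then
$$\sup_wA_G(w)\le\mathbb E\sup_wA(w)\le\mathbb EA(\widehat w)+R\le\mathbb EA_G(\Pi(\widehat w))+Ch+R.$$

*Case 1: $M\ge d^{3/2}$.* Let $\Pi$ be the identity. The satisfaction events are the negativity sets of the functions
$$(\theta,Z)\mapsto\|\theta\|^2-\lambda\|Z\|^2-2\langle w,\theta\rangle+\|w\|^2.$$
These lie in a vector space of dimension $d+2$, so the events have VC dimension at most $d+2$. The VC inequality [18] gives $\mathbb E\sup_w|A-A_G|\le C\sqrt{d/M}\le Ch$.

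*Case 2: $M<d^{3/2}$.* Let $\Pi(w)$ be the projection of $w$ onto the convex hull of
$$\{X_k:\|X_k-w\|\le\Lambda\sqrt d\},$$
or $X_1$ if this set is empty. Maurey's argument gives $\Pi(w)\in\mathcal C$. On $\mathcal E$, every client satisfied by $w$ has its $X_k$ in this set. For such a client and $u=w-\Pi(w)$, the projection inequality gives
$$\|w-\theta_k\|^2-\|\Pi(w)-\theta_k\|^2\ge\|u\|^2+2\langle u,Z_k\rangle.$$
If the right side is below $-h\sqrt d$, then $u\ne0$ and, by the arithmetic–geometric mean inequality,
$$\langle u/\|u\|,Z_k\rangle^2\ge h\sqrt d.$$
Let $\mathbf Z$ be the matrix with rows $Z_k$. For every $w$, there are at most $\|\mathbf Z\|_{\rm op}^2/(h\sqrt d)$ such clients. Thus, on $\mathcal E$,
$$A(w)\le A^+(\Pi(w))+\frac{\|\mathbf Z\|_{\rm op}^2}{Mh\sqrt d}.$$
We have $\mathbb E\|\mathbf Z\|_{\rm op}^2\le C(M+d)$ [18]. In the present case, both $d^{-1/2}$ and $\sqrt d/M$ are at most $h^2$. The last term therefore has expectation at most $Ch$, and Lemma B.4 proves (23). ∎

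To finish, suppose $\lambda\le1$ and $m\ge C_0L^4$. Then
$$\sqrt\eta=(L/m)^{1/4}\le m^{-3/16},\qquad\alpha\le\tfrac16<\tfrac3{16}.$$
For sufficiently large $C_0$, the error in Lemma B.5 is at most half of the lower bound in (6). That lower bound therefore holds for $\mathcal R_{\rm seen}$ with a smaller constant, which completes the proof of Theorem 3.1. ∎
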